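\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\Blue}{\texttt{Blue}}
\newcommand{\Red}{\texttt{Red}}
\newcommand{\BLSE}{\textsc{Blue Leader Stackelberg Equilibrium}}
\newcommand{\BRR}{\textsc{Best Red Response}}
\newcommand{\Sig}{\Sigma_2^p}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}

\title{Escape Sensing Games:\\ Ordering the Targets Is $\Sig$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an Escape Sensing Game, a blue player orders $n$ targets, and a red player then tries to sense them with sensors that need $\tau$ steps to recharge.
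Boehmer, Han, Xu, and Tambe proved that computing the Stackelberg equilibrium is NP-hard, even for $\tau=3$, and left its exact complexity open.
We show that the decision problem is $\Sig$-complete when $\tau$ is part of the input.
Even if all targets have value one, it is $\Sig$-hard to tell whether the blue player can save a constant fraction of the targets or none at all.
We also classify all fixed recharging times.
For each integer $\tau\geq 2$ the problem is NP-complete, and with unit values it is NP-hard to tell whether $n^{1-\varepsilon}$ targets or none can be saved, for every fixed $\varepsilon>0$.
For $\tau=1$ it is solvable in linear time with unit values and NP-complete with values in $\{1,2\}$.
\end{abstract}

\section{Introduction}
A defender who has no protective resources left may still be able to choose the order in which her assets travel.
Boehmer, Han, Xu, and Tambe~\cite{BHXT} introduced \emph{Escape Sensing Games} (ESGs) to study this choice, with convoys under the threat of piracy as a leading example.
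A blue player sends targets through a channel, one per time step.
A red player observes the order and assigns sensors to targets.
Each sensor works only on certain targets and is unavailable for $\tau$ steps after each use.
The blue player thus protects a target by surrounding it with others that compete for the same sensors.

Boehmer et al.\ showed that the red player's best response problem is NP-complete.
Their central result on equilibria is that the blue player's problem is NP-hard, even when $\tau=3$ and best responses can be found in linear time \cite[Theorem~4]{BHXT}.
They suspected that the general problem lies beyond NP, doubted that it can be written as an Integer Linear Program (ILP), and posed its exact complexity as an open question.
Their theorem also leaves room for approximation algorithms, and for exact algorithms when all targets are equally valuable or $\tau\leq 2$.

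The difficulty in going beyond NP is that the blue player may choose \emph{any} permutation.
A reduction has to present the red player with a hard problem on the intended orderings.
At the same time, it must prevent the blue player from winning cheaply by moving competing targets next to each other, and the model has no constraints with which to forbid such moves.

\subsection{Our Contribution}
We answer the open question and classify the problem for every recharging time (see Table~\ref{tab:results}).
Our main result, Theorem~\ref{th:main}, is that the problem is $\Sig$-complete when $\tau$ is part of the input.
The hardness holds for unit values and comes with a gap: for some constant $\delta>0$, either the blue player can save $\delta n$ of her $n$ targets, or she loses all of them in every ordering.
Unless the polynomial hierarchy collapses, there is therefore no polynomial-time constructible ILP for the value of the game, and no polynomial-time algorithm achieves any approximation ratio, even with an NP oracle.

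For fixed $\tau$ the problem is in NP.
Here we strengthen the theorem of Boehmer et al.\ while keeping its feature that best responses take linear time: hardness holds for every integer $\tau\geq 2$, for unit values, and for any approximation ratio (Theorem~\ref{th:fixed}).
The bound on $\tau$ is best possible unless P${}={}$NP, since for $\tau=1$ and unit values we give a formula for the value of the game.
With two different target values, the case $\tau=1$ is NP-complete too (Theorem~\ref{th:one}).

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Recharging time & Unit values & General values & \\
\midrule
$\tau\in\{0,\infty\}$ & P & P & Section~\ref{sec:model}\\
$\tau=1$ & linear time & NP-complete & Theorem~\ref{th:one}\\
fixed integer $\tau\geq2$ & NP-complete, gap $0$ vs.\ $n^{1-\varepsilon}$ & NP-complete & Theorem~\ref{th:fixed}\\
$\tau$ in the input & $\Sig$-complete, gap $0$ vs.\ $\delta n$ & $\Sig$-complete & Theorem~\ref{th:main}\\
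\bottomrule
\end{tabular}
\caption{Complexity of deciding whether the blue player can guarantee a given utility. The theorem of Boehmer et al.~\cite{BHXT} gives NP-hardness for $\tau=3$ with general values.}
\label{tab:results}
\end{table}

\section{The Model}\label{sec:model}
We use the model of~\cite{BHXT} and call the players \Blue{} and \Red. An ESG consists of
\begin{enumerate}
\item a set $T$ of $n$ targets, each with a positive rational value,
\item a set $S$ of sensors with a common recharging time $\tau\in\{0,1,2,\dots\}\cup\{\infty\}$, and
\item for each target $t$, the \emph{list} $L(t)\subseteq S$ of sensors that can sense it.
\end{enumerate}
The lists are the rows of the sensing matrix of~\cite{BHXT}. A game has \emph{unit values} if every target has value $1$.

\Blue{} chooses an \emph{ordering}, that is, a bijection $\sigma\colon T\to[n]$.
We write $\dist(t,t')=|\sigma(t)-\sigma(t')|$ and call two distinct targets \emph{close} if their distance is at most $\tau$.
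\Red{} answers with a \emph{sensing plan}, which assigns to some of the targets one sensor from their list each.
We say that such a target is \emph{sensed} and \emph{uses} its sensor.
The plan is \emph{valid} if no two close targets use the same sensor.

\paragraph{Objectives and equilibrium}
Let $u(\sigma)$ be the minimum, over the plans valid for $\sigma$, of the total value of the unsensed targets.
Finding a plan that attains this minimum is the problem \BRR.
The \emph{value of the game} is $\val=\max_\sigma u(\sigma)$.
We treat \BLSE{} as a decision problem: given an ESG and a rational number $\theta$, is $\val\geq\theta$?
When we say that it is hard for a class to \emph{distinguish} case A from case B, we mean that every language in the class has a polynomial-time reduction that maps members to case A and non-members to case B.

\paragraph{Extreme recharging times}
For $\tau\in\{0,\infty\}$ the ordering is irrelevant.
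If $\tau=0$, \Red{} senses every target with a nonempty list.
If $\tau=\infty$, a best response is a maximum-weight matching between targets and sensors.

\section{Related Work}\label{sec:related}
\paragraph{Escape sensing}
The closest work is~\cite{BHXT}, and we know of no later improvement of its hardness results.
Its reduction from \textsc{Independent Set} uses blocker targets that keep sensors busy, and it exploits that only $2\tau$ targets can be close to a given one.
Our anchor targets build on both ideas.
What we add is a way to use them to control the distances between other targets in an arbitrary ordering.

\paragraph{Scheduling and list coloring}
\BRR{} is a special case of interval scheduling on eligible machines~\cite{AS,HIMS}.
Sensing all targets amounts to list coloring the $\tau$-th power of a path; see Marx~\cite{Marx} for related hardness results on unit interval graphs.
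In the $\Pi_2^p$-complete choosability problem~\cite{ERT}, an adversary chooses the lists freely, subject to their sizes.
In an ESG the lists are given, and \Blue{} can only permute them.

\paragraph{Bilevel problems}
Gr\"une and Wulf~\cite{GW} give a general method for proving $\Sig$-completeness of bilevel problems such as interdiction, where the leader removes elements of a ground set.
Our leader chooses a permutation, and we give a direct reduction.
Its starting point is the gap theorem of Haviv, Regev, and Ta-Shma~\cite{HRT}.

\paragraph{Borrowed techniques}
The variable rings in Theorem~\ref{th:main} are the usual truth-setting gadgets from the hardness proof for three-dimensional matching~\cite{GJ}.
The chain of clauses in Theorem~\ref{th:fixed} follows the reductions for paths with forbidden pairs~\cite{GMO} and rainbow paths~\cite{CFMY}, and the counting in Claim~\ref{cl:return} is a form of the density bound for graph bandwidth~\cite{CCDG}.
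Theorem~\ref{th:one} uses two folklore facts: terminals in a tree can be paired by edge-disjoint paths, and a cubic graph with a spanning trail has a Hamiltonian path.

\section{The Complexity of the Stackelberg Equilibrium}\label{sec:complexity}
We first let the recharging time be part of the input and afterwards fix it.

\subsection{Unrestricted Recharging Time}\label{sec:general}
We reduce from the following problem, which we state in complemented form.

\begin{theorem}[{Haviv, Regev, and Ta-Shma \cite[Theorem~1.1]{HRT}}]\label{th:hrt}
There are constants $B\in\mathbb N$ and $\eta>0$ with the following property.
Given a 3-CNF formula $\varphi(X,Y)$ with $m$ clauses in which every variable occurs at most $B$ times, it is $\Sig$-hard to distinguish case (A) from case (B):
\begin{enumerate}[(A)]
\item For some assignment of $X$, every assignment of $Y$ leaves at least $\eta m$ clauses unsatisfied.
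\item For every assignment of $X$, some assignment of $Y$ satisfies $\varphi$.
\end{enumerate}
\end{theorem}

We distribute the targets that encode $\varphi$ over four \emph{zones} and associate a large set of \emph{anchor} targets with each zone.
If \Blue{} moves a target away from many anchors of its zone, then \Red{} can sense it with the sensor of one of these anchors.
Each other target has its surroundings almost filled by the anchors of its zone.
The overlaps between the anchor sets then determine the distances between these targets up to a small error.
In effect, \Blue{} can only delete targets from the intended layout, which does not help her.

\begin{theorem}\label{th:main}
\BLSE{} is $\Sig$-complete.
Moreover, there is a constant $\delta>0$ such that it is $\Sig$-hard to distinguish $\val\geq\delta n$ from $\val=0$, even in games with unit values and $n\leq 5\tau$.
\end{theorem}

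\begin{proof}
We have $\val\geq\theta$ if and only if there is an ordering for which every sensing plan is invalid or leaves value at least $\theta$ unsensed.
Hence the problem is in $\Sig$.
For hardness, let $\varphi(X,Y)$ be as in Theorem~\ref{th:hrt}.
We may assume that every variable occurs in $\varphi$.

\paragraph{Construction}
Number the occurrences of each variable $z\in X\cup Y$ by $1,\dots,b_z$.
For $j\in\{0,\dots,b_z\}$, create sensors $p_{z,j}$ and $q_{z,j}$; the index $j$ is read modulo $b_z+1$.
The \emph{sensor of the $j$-th occurrence} of $z$ is $p_{z,j}$ if the occurrence is positive and $q_{z,j}$ if it is negative.
Index $0$ belongs to no occurrence.
For each $x\in X$, create a sensor $r_x$ and a \emph{choice target} $h_x$ with $L(h_x)=\{r_x\}$.
Next, create the following \emph{zone targets}, each with a zone and a \emph{core list}:
\begin{center}
\begin{tabular}{llcl}
\toprule
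Target & One for each & Zone & Core list\\
\midrule
$g_x^+$ & $x\in X$ & $0$ & $\{r_x,q_{x,0}\}$\\
$\alpha_{z,j}$ & $z\in X\cup Y$ and $0\leq j\leq b_z$ & $1$ & $\{q_{z,j},p_{z,j+1}\}$\\
$\beta_{z,j}$ & $z\in X\cup Y$ and $0\leq j\leq b_z$ & $2$ & $\{p_{z,j},q_{z,j}\}$\\
$g_x^-$ & $x\in X$ & $3$ & $\{r_x,q_{x,0}\}$\\
$\gamma_C$ & clause $C$ & $3$ & the sensors of the occurrences in $C$\\
\bottomrule
\end{tabular}
\end{center}
Let $N$ be the total number of choice and zone targets.
As $b_z\geq1$ and $\sum_z b_z\leq 3m$, we have
\[
N=\sum_z 2(b_z+1)+m+3|X|\leq 12m+m+9m=22m.
\]
Add \emph{anchors} $f_1,\dots,f_{62N}$.
Each anchor $f$ is a target with its own \emph{anchor sensor} $s_f$ and with $L(f)=\{s_f\}$.
For $i\in\{0,1,2,3\}$, let
\[
W_i=\{f_j \mid 12iN<j\leq(12i+26)N\}.
\]
The list of a target in zone $i$ consists of its core list and the sensors $s_f$ with $f\in W_i$.
All values are $1$, and $\tau=14N$.
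The game has $n=63N$ targets, so $n\leq5\tau$ and $n\leq1386m$.
We set $\delta=\eta/(2772B)$.

\paragraph{Proof of correctness: forward direction}
Suppose that case (A) holds, and fix an assignment of $X$ that witnesses it.
\Blue{} lists the anchors by increasing index.
For each $i$, she inserts the targets of zone $i$ as one block directly after $f_{(12i+13)N}$.
She adds $h_x$ to block $0$ if $x$ is true and to block $3$ if $x$ is false.

Between a target of block $i$ and an anchor in $W_i$ lie fewer than $13N$ anchors and fewer than $N$ other targets, so the two are close.
Between two targets in the same block or in consecutive blocks lie at most $12N$ anchors and fewer than $N$ other targets, so these are close as well.

Consider a valid plan that leaves $d$ targets unsensed.
Call a choice or zone target \emph{bad} if it is unsensed or uses an anchor sensor.
Every zone target with $s_f$ in its list is close to $f$, so it can use $s_f$ only if $f$ is unsensed.
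In that case $s_f$ is used at most once in blocks $0$ and $1$ together, and at most once in blocks $2$ and $3$ together.
Hence at most $2d$ targets are bad.

Call a variable $z$ \emph{good} if none of the targets $\alpha_{z,j}$, $\beta_{z,j}$ and (if $z\in X$) $g_z^+$, $g_z^-$, $h_z$ is bad.
Let $z$ be good.
If $\beta_{z,j}$ uses $q_{z,j}$, then $\alpha_{z,j}$ uses $p_{z,j+1}$, and so $\beta_{z,j+1}$ uses $q_{z,j+1}$.
Going around the ring, we see that either every $\beta_{z,j}$ uses $q_{z,j}$ or every $\beta_{z,j}$ uses $p_{z,j}$.
We say that the plan makes $z$ true in the first case and false in the second.

On good variables $x\in X$, this agrees with the fixed assignment.
Indeed, $h_x$ uses $r_x$.
If $x$ is true, then $g_x^+$ is close to $h_x$ and uses $q_{x,0}$, so $\alpha_{x,0}$ uses $p_{x,1}$ and $\beta_{x,1}$ uses $q_{x,1}$.
If $x$ is false, then $g_x^-$ is close to $h_x$ and uses $q_{x,0}$, so $\beta_{x,0}$ uses $p_{x,0}$.

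Extend the fixed assignment to $Y$, following the plan on good variables and arbitrarily on the others.
For a good variable $z$, the sensor of each false occurrence of $z$ is used by some $\beta_{z,j}$, which is close to all targets $\gamma_C$.
Thus a clause $C$ is satisfied whenever $\gamma_C$ is not bad and all variables of $C$ are good.
Each bad target violates this condition for at most $B$ clauses.
Therefore $\eta m\leq 2Bd$, and $d\geq\eta m/(2B)\geq\delta n$.

\paragraph{Proof of correctness: backward direction}
Suppose that case (B) holds, and let $\sigma$ be any ordering.
We construct a valid plan that senses all targets.
Call a target $t$ of zone $i$ \emph{loose} if at least $N$ anchors in $W_i$ are not close to $t$, and \emph{pinned} otherwise.

\begin{claim}\label{cl:geometry}
Let $t$ and $t'$ be pinned targets in zones $i$ and $i'$.
\begin{enumerate}
\item If $|i-i'|\geq2$, then $t$ and $t'$ are not close.
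\item If $i=0$, $i'=3$, and zone $2$ contains a pinned target, then $\dist(t,t')>2\tau$.
\end{enumerate}
\end{claim}
\begin{proof}
Let $i\neq i'$ and $\Delta=\dist(t,t')$.
Let $I$ and $I'$ be the sets of integers within distance $\tau$ of $\sigma(t)$ and $\sigma(t')$, respectively.
Each has $28N+1$ elements.
At most $N-1$ anchors of $W_i$ are placed outside $I$, and at most $N-1$ anchors of $W_{i'}$ are placed outside $I'$.
Consequently,
\[
28N+1+\Delta\geq|I\cup I'|\geq|W_i\cup W_{i'}|-2(N-1),
\]
which gives $\Delta>|W_i\cup W_{i'}|-30N$.
Similarly, $|I\cap I'|\geq|W_i\cap W_{i'}|-2(N-1)$.
If $|W_i\cap W_{i'}|\geq2N$, then $I\cap I'$ is nonempty, so it has exactly $28N+1-\Delta$ elements, and we get $\Delta<30N-|W_i\cap W_{i'}|$.
Inserting the sizes of the sets yields:
\begin{center}
\begin{tabular}{cccc}
\toprule
$|i-i'|$ & $|W_i\cup W_{i'}|$ & $|W_i\cap W_{i'}|$ & Distance\\
\midrule
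$1$ & $38N$ & $14N$ & $8N<\Delta<16N$\\
$2$ & $50N$ & $2N$ & $20N<\Delta<28N$\\
$3$ & $52N$ & $0$ & $22N<\Delta$\\
\bottomrule
\end{tabular}
\end{center}
Statement~1 follows, as $\tau=14N$.
For Statement~2, let $t''$ be a pinned target in zone $2$.
Then $20N<\dist(t,t'')<28N$ and $8N<\dist(t',t'')<16N$.
If $t$ and $t'$ were on the same side of $t''$, we would have $\Delta<28N-8N=20N$, contradicting the last row.
So they are on opposite sides, and $\Delta>20N+8N=2\tau$.
\end{proof}

\Red{} assigns $s_f$ to each anchor $f$ and $r_x$ to each choice target $h_x$.
There are at most $N$ loose targets, and each has in its list the sensors of at least $N$ anchors that are not close to it.
\Red{} greedily gives the loose targets pairwise different sensors of this kind.
The plan is valid so far.
It remains to give each pinned target a sensor from its core list.
The rules below apply to pinned targets only.

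\emph{Case 1: zone $2$ has no pinned target.}
Let $\alpha_{z,j}$ use $p_{z,j+1}$, let $g_x^+$ and $g_x^-$ use $q_{x,0}$, and let $\gamma_C$ use any sensor in its core list.
Each of these sensors is used at most twice.
If it is used twice, then its users lie in zones $1$ and $3$ or in zones $0$ and $3$.
The plan is valid by Statement~1 of Claim~\ref{cl:geometry}.

\emph{Case 2: zone $2$ has a pinned target.}
Set $x\in X$ to true if $g_x^+$ is pinned and close to $h_x$, and to false otherwise.
By (B), this extends to a satisfying assignment of $\varphi$.
Let each $\gamma_C$ use the sensor of a true occurrence in $C$, and assign the other targets as follows (the last two columns concern $z\in X$):
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\alpha_{z,j}$ & $\beta_{z,j}$ & $g_z^+$ & $g_z^-$\\
\midrule
$z$ true & $p_{z,j+1}$ & $q_{z,j}$ & $q_{z,0}$ & $r_z$\\
$z$ false & $q_{z,j}$ & $p_{z,j}$ & $r_z$ & $q_{z,0}$\\
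\bottomrule
\end{tabular}
\end{center}
If $z$ is true, then $p_{z,j}$ is used only in zones $1$ and $3$, and $q_{z,j}$ only in zones $0$ and $2$.
If $z$ is false, then $p_{z,j}$ is used only in zone $2$, and $q_{z,j}$ only in zones $1$ and $3$.
None of these sensors is used twice within a zone, because $q_{z,0}$ is not the sensor of an occurrence and each occurrence lies in one clause.
By Statement~1, they cause no violation.

Finally, consider $r_x$, which is used by $h_x$ and at most one more target.
If $x$ is false, this target is a pinned $g_x^+$, which is not close to $h_x$ by the definition of the assignment.
If $x$ is true, it is a pinned $g_x^-$.
Then $g_x^+$ is pinned and close to $h_x$, and Statement~2 gives
\[
\dist(g_x^-,h_x)\geq\dist(g_x^-,g_x^+)-\dist(g_x^+,h_x)>\tau.
\]
So the plan is valid in both cases. As $\sigma$ was arbitrary, $\val=0$.
\end{proof}

Boehmer et al.\ solve ESGs exactly with a bilevel program and heuristically with repeated calls to an ILP solver.
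The next result shows that the second level of their program is needed.
It also shows that polynomially many solver calls cannot give a worst-case approximation guarantee.
Both conclusions assume that the polynomial hierarchy does not collapse.

\begin{corollary}\label{co:oracle}
Consider games with unit values, and let $\delta$ be as in Theorem~\ref{th:main}.
\begin{enumerate}
\item Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time algorithm turns each game into an ILP with optimum $\val$.
\item Unless $\Sig=\mathrm{P}^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle finds an ordering $\sigma$ with $u(\sigma)>0$ in every game with $\val\geq\delta n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Feasibility of ILPs is in NP~\cite{Papa}.
A maximization ILP would thus put the question ``$\val\geq1$?'' in NP, and a minimization ILP would put it in coNP.
As this question is $\Sig$-hard, either implies $\mathrm{NP}=\mathrm{coNP}$.
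For Statement~2, run the algorithm for its time bound on a game from Theorem~\ref{th:main}.
If it returns an ordering, ask the oracle whether \Red{} can sense all targets in this ordering.
We obtain an ordering and a negative answer exactly if $\val\geq\delta n$.
\end{proof}

\subsection{Fixed Recharging Time}\label{sec:fixed}
For fixed $\tau$, best responses can be computed in polynomial time \cite[Proposition~2]{BHXT}, so \BLSE{} is in NP.
A small change to the dynamic program of Boehmer et al.\ makes it linear.

\begin{lemma}\label{le:linear}
For every fixed integer $\tau$, \BRR{} is solvable in linear time.
\end{lemma}
\begin{proof}
At most $2\tau$ targets are close to any target.
Targets with more than $2\tau$ sensors in their list can therefore be added greedily to any valid plan for the others, and we skip their positions for now.
At each other position, \Red{} has at most $2\tau+1$ options.
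Scan the positions from left to right, and store the smallest unsensed value for each combination of options at the last $\tau$ positions.
This takes a constant number of arithmetic operations per position.
\end{proof}

Nevertheless, \Blue{} cannot efficiently decide whether she can save anything at all.
In our reduction, she saves a target by laying out a path through a graph of sensors.
The edges of the path need anchors nearby, and these take up so much room that the layout can never return to a place it left long ago.

\begin{theorem}\label{th:fixed}
Fix an integer $\tau\geq2$ and $\varepsilon>0$.
\BLSE{} with recharging time $\tau$ is NP-complete, and it is NP-hard to distinguish $\val\geq n^{1-\varepsilon}$ from $\val=0$.
This holds even with unit values, lists of size at most $\tau+1$, and each sensor in at most six lists.
\end{theorem}

\begin{proof}
We first show that it is NP-hard to distinguish $\val\geq1$ from $\val=0$.
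Satisfiability is NP-hard for CNF formulas with two or three distinct variables per clause and at most three occurrences per variable~\cite{Tovey}.
Let $C_1,\dots,C_m$ be the clauses of such a formula.
Two occurrences \emph{conflict} if they are opposite literals of the same variable.
Each occurrence has at most two conflicts.

\paragraph{Construction}
We build a graph $H$, starting with \emph{junctions} $c_0,\dots,c_m$.
For each occurrence in $C_i$, add a \emph{lane}: a path with $28$ edges from $c_{i-1}$ to $c_i$ whose inner vertices are new.
Each vertex of $H$ is a sensor.
Each edge is a target, called a \emph{link}, whose list contains its two ends.
Add two \emph{terminal} targets with lists $\{c_0\}$ and $\{c_m\}$.

As before, an anchor is a new target $f$ with $L(f)=\{s_f\}$ for a new sensor $s_f$.
To \emph{attach} $f$ to a link means to add $s_f$ to the list of that link.
For each pair of conflicting occurrences, select the $14$th or $15$th link on each of their two lanes, in such a way that no link is selected twice.
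Call the two selected links \emph{partners}, and attach one common new anchor to both.
All other links are \emph{ordinary}, and to each of them we attach $\tau-1$ anchors of its own.
All values are $1$.
Lists have size at most $\tau+1$, and each sensor is in at most six lists.

\paragraph{Proof of correctness: forward direction}
Given a satisfying assignment, choose a true occurrence in each clause.
Their lanes form a path $c_0=w_0,w_1,\dots,w_r=c_m$ with links $e_j=\{w_{j-1},w_j\}$.
No two of these links are partners, so no two share an anchor.
\Blue{} sends the terminal of $c_0$, then $e_1,\dots,e_r$, each directly followed by its anchors, then the terminal of $c_m$, and then all remaining targets.
Each link has at most $\tau-1$ anchors.
Thus consecutive links are close, each link is close to its anchors, and $e_1$ and $e_r$ are close to the respective terminals.

Suppose that a valid plan senses all targets.
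Then no $e_j$ uses an anchor sensor.
The first terminal uses $w_0$, so by induction $e_j$ uses $w_j$ for all $j$.
But then $e_r$ and the second terminal both use $c_m$, a contradiction.
Hence $\val\geq1$.

\paragraph{Proof of correctness: backward direction}
Suppose that the formula is unsatisfiable, and let $\sigma$ be any ordering.
\Red{} assigns $s_f$ to each anchor $f$.
If an ordinary link is not close to one of its anchors, it uses the sensor of such an anchor.
If two partners are not both close to their anchor $f$, then exactly one of them, chosen to be not close to $f$, uses $s_f$.
The plan is valid so far.
Call the links that are still unsensed \emph{pinned}.
A pinned ordinary link is close to all its anchors, and two partners that are both pinned have distance at most $2\tau$.

For a vertex $w$ of $H$, consider the pinned links and terminals with $w$ in their list.
Partition them into the connected components of the closeness relation, and call these the \emph{clusters of $w$}.
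Clusters of different vertices are regarded as different.
A cluster has at most two members if $w$ is an inner vertex and at most six if $w$ is a junction.
So two members of a cluster have distance at most $\tau$ in the first case and at most $5\tau$ in the second.

Let $H^*$ be the graph whose vertices are the clusters and in which each pinned link $\{w,w'\}$ joins the cluster of $w$ and the cluster of $w'$ that contain it.
A trail (a walk without repeated edges) in $H^*$ is also a trail in $H$.
Cutting it wherever it passes through a junction splits it into \emph{segments}, each contained in one lane.

\begin{claim}\label{cl:return}
Let $e_1,\dots,e_r$ be the links of a trail in $H^*$ in which every segment has at least $14$ links.
Then $\dist(e_1,e_r)>5\tau$.
\end{claim}
\begin{proof}
Let $J\geq1$ be the number of segments, so that $r\geq14J$, and suppose that $\dist(e_1,e_r)\leq5\tau$.
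The round trip $\sigma(e_1),\dots,\sigma(e_r),\sigma(e_1)$ has $r-J$ steps within segments, each of length at most $\tau$.
Its other $J$ steps have length at most $5\tau$.
Its total length is thus at most $(r+4J)\tau$, so its largest and smallest positions differ by at most $(r+4J)\tau/2$.

At least $r-2J$ of the links are ordinary.
Together with their anchors they form at least $(r-2J)\tau$ distinct targets, all within distance $\tau$ of some $e_j$.
Counting the available positions gives
\[
(r-2J)\tau\leq\frac{(r+4J)\tau}{2}+2\tau+1.
\]
As $\tau\geq2$, this implies $r\leq8J+5\leq13J$, a contradiction.
\end{proof}

\begin{claim}\label{cl:forest}
$H^*$ is a forest, and the clusters of the two terminals lie in different trees.
\end{claim}
\begin{proof}
Inner vertices of lanes have degree two in $H$.
A cycle in $H^*$ therefore passes through a junction and, when started there, is a closed trail whose segments are entire lanes.
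Its first and last links share a cluster, so their distance is at most $5\tau$.
This contradicts Claim~\ref{cl:return}.

Likewise, a path in $H^*$ between the clusters of the terminals is a trail from $c_0$ to $c_m$ in $H$ whose segments are entire lanes.
It contains a lane of every clause.
Since the formula is unsatisfiable, two of its lanes belong to conflicting occurrences.
So it contains two partners $e$ and $e'$.
Both are pinned, and hence $\dist(e,e')\leq2\tau$.
Consider the part of the trail from $e$ to $e'$, both included.
Its first and last segments have at least $14$ links by the position of partners on their lanes, and its other segments are entire lanes.
This again contradicts Claim~\ref{cl:return}.
\end{proof}

Root each tree of $H^*$, choosing the cluster of a terminal as the root if the tree has one.
Each terminal uses its only sensor.
Each pinned link takes its end in $H^*$ farther from the root and, if this is a cluster of $w$, uses $w$.
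Then at most one member of each cluster of $w$ uses $w$.
Members of different clusters of $w$ are not close, so the plan is valid.
It senses all targets, and hence $\val=0$.

\paragraph{Widening the gap}
Let the game above have $n_0$ targets, and let $c=\lceil1/\varepsilon\rceil$.
Take $R=n_0^c$ copies with disjoint targets and sensors.
The resulting game has $n=n_0^{c+1}$ targets, so $R\geq n^{1-\varepsilon}$.
If the formula is satisfiable, \Blue{} sends the copies one after another and saves a target in each.
Otherwise, \Red{} answers any ordering by treating each copy separately, using a plan that senses all of its targets in the induced ordering.
Distances in the full ordering are at least those in the induced one, so the combined plan is valid.
\end{proof}

Since $u(\sigma)$ can be evaluated by Lemma~\ref{le:linear}, no polynomial-time algorithm achieves any approximation ratio for a fixed integer $\tau\geq2$, unless P${}={}$NP.

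It remains to treat $\tau=1$.
The \emph{sensor graph} of a game is the multigraph on $S$ with one edge $L(t)$ for each target $t$ with $|L(t)|=2$.
Call $t$ a \emph{singleton} if $|L(t)|=1$.
For a connected component $K$ of the sensor graph, let $b(K)$ be the number of singletons whose sensor is in $K$.
Let $n_\emptyset$ be the number of targets with an empty list.
The next two results are proved in Appendix~\ref{app:fixed}.

\begin{theorem}\label{th:one}
Let $\tau=1$.
With unit values, $\val=n_\emptyset+\sum_K\lfloor b(K)/2\rfloor$, and an optimal ordering can be found in linear time.
With values in $\{1,2\}$, \BLSE{} is NP-complete.
\end{theorem}

Finally, there are limits to how far our gaps can be widened.
Unless the polynomial hierarchy collapses, the gap in Theorem~\ref{th:fixed} cannot be made linear, and the constant in Theorem~\ref{th:main} cannot exceed $1/2$.

\begin{proposition}\label{pr:limits}
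Consider games with unit values.
\begin{enumerate}
\item For every fixed integer $\tau\geq1$ and fixed $\delta>0$, one can distinguish $\val\geq\delta n$ from $\val=0$ in polynomial time.
\item With $\tau$ in the input, some language in NP contains all games with $\val>n/2$ and none with $\val=0$.
\end{enumerate}
\end{proposition}

\section{Conclusion}
We showed that \Blue's problem in Escape Sensing Games is $\Sig$-complete, which confirms the suspicion of Boehmer et al., and we determined its complexity for every fixed recharging time.

Several questions remain.
First, the zone targets in Theorem~\ref{th:main} have long lists, and we do not know whether $\Sig$-hardness persists for lists of constant size.
Second, our constant $\delta$ is small, while Proposition~\ref{pr:limits} only excludes constants above $1/2$.
Lastly, all our reductions use many sensors, so it is natural to ask about games with unit values, few sensors, and a long recharging time.

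\appendix

\section{Additional Material for Section~\ref{sec:fixed}}\label{app:fixed}

\subsection{Proof of Theorem~\ref{th:one}}
\begin{proof}
A \emph{chain} is a sequence consisting of a singleton with sensor $w$, the edges of a path from $w$ to some $w'$ in the sensor graph, and another singleton with sensor $w'$.
The path may have no edges.
If \Blue{} sends a chain consecutively, \Red{} cannot sense all of it: the first singleton forces each edge in turn to use its later end, and this blocks the second singleton.

\paragraph{Unit values: lower bound}
Root a spanning tree of each component $K$ and process it from the leaves upwards.
At a vertex $w$, collect the singletons with sensor $w$ and those passed up by the children of $w$.
Pair them arbitrarily, and pass up the one that may be left over (at the root, discard it).
This creates $\lfloor b(K)/2\rfloor$ pairs.
At most one singleton is passed along each tree edge, so the tree paths of the pairs are edge-disjoint and yield disjoint chains.
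\Blue{} sends all these chains, followed by the remaining targets.
She saves a target in each chain as well as all targets with an empty list.
This ordering can be computed in linear time.

\paragraph{Unit values: upper bound}
Fix any ordering.
Targets with at least three sensors can be sensed last, as in Lemma~\ref{le:linear}.
Each other target with a nonempty list belongs to one component, and different components share no sensors.
So consider the targets of one component $K$ in their induced order.
\Red{} gives up the second, fourth, sixth, \dots\ singleton, which are $\lfloor b(K)/2\rfloor$ targets.
They split the sequence into runs with at most one singleton each, and targets in different runs are not close.
In each run, \Red{} starts at the singleton (or anywhere, if there is none) and works outwards.
Each further target has two sensors and only one previously assigned neighbor in the run, so it can be sensed.
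This matches the lower bound.

\paragraph{Two values: construction}
Membership in NP follows from Lemma~\ref{le:linear}.
We reduce from \textsc{Hamiltonian Path} in cubic graphs, which is NP-complete \cite[Problem GT39]{GJ}.
Let $G$ be a cubic graph with $\nu$ vertices, and let its vertices be the sensors.
For each vertex $w$, add a \emph{vertex target} of value $2$ with list $\{w\}$.
For each edge $\{w,w'\}$, add an \emph{edge target} of value $1$ with list $\{w,w'\}$.
We show that $\val\geq\nu-1$ if and only if $G$ has a Hamiltonian path.

\paragraph{Two values: forward direction}
\Blue{} sends the vertex and edge targets of a Hamiltonian path in alternation, followed by the other targets.
This ordering contains $\nu-1$ chains of three consecutive targets, and each contains an unsensed target.
An edge target lies in at most one of these chains, and a vertex target in at most two.
So the unsensed value is at least $\nu-1$.

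\paragraph{Two values: backward direction}
Let $u(\sigma)\geq\nu-1$, and let $w_1,\dots,w_\nu$ be the vertices in the order of their targets.
Consider plans that sense all vertex targets.
The edge targets before $w_1$ and after $w_\nu$ can all be sensed by working outwards.
The $\nu-1$ gaps between consecutive vertex targets can be treated independently.
In each gap, \Red{} can sense all edge targets except possibly the last by working from left to right.
As $u(\sigma)\geq\nu-1$, there is no gap in which \Red{} can sense all edge targets.

Let $e_1,\dots,e_r$ be the gap between $w_i$ and $w_{i+1}$, and set $y_0=w_i$.
As long as $y_{j-1}\in e_j$, let $y_j$ be the other end of $e_j$ and let $e_j$ use $y_j$.
If we reach some $j\leq r$ with $y_{j-1}\notin e_j$, then \Red{} can complete the gap by assigning $e_r,\dots,e_j$ from right to left.
If we reach the end with $y_r\neq w_{i+1}$, the gap is also sensed completely.
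Neither is possible, so each gap is a trail from $w_i$ to $w_{i+1}$.
The gaps are edge-disjoint, and hence $G$ has a trail that visits all vertices.

Take a shortest such trail.
Its first and last vertices are visited only once, since otherwise the first or last edge could be dropped.
Every visit to another vertex uses two of its three edges, so these vertices are visited only once as well.
The trail is therefore a Hamiltonian path.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:limits}}
\begin{proof}
For Statement~1, let $\ell=\lceil2\tau/\delta\rceil$.
For every sequence of at most $\ell$ distinct targets, test whether \Red{} can sense all of it when it is sent consecutively.
This takes polynomial time.
If some test fails, then $\val>0$.
Otherwise, \Red{} can answer every ordering by alternately sensing $\ell$ targets and giving up $\tau$ targets.
In that case $\val\leq\tau n/\ell<\delta n$.

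For Statement~2, consider the games that contain a set of at most $\tau+1$ targets that cannot be given pairwise different sensors from their lists.
This language is in NP, since a given set can be checked by bipartite matching.
Each game in it has $\val>0$, as \Blue{} can send the set consecutively.
In any other game, \Red{} cuts the ordering into blocks of $\tau+1$ targets, the last possibly shorter, and senses all targets in the first, third, fifth, \dots\ block.
Targets in two different such blocks are not close, so $\val\leq n/2$.
\end{proof}

\end{document}
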